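\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{O}}

\title{\textbf{A Short Proof of Model Selection Guarantees\\ in Contextual Stochastic Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantee of Smooth Stochastic CORRAL (Pacchiano et al., 2020), which selects among $M$ bandit algorithms when one of them has regret at most $ct^\alpha$ with high probability. We give a short proof of this guarantee that covers both meta-algorithms, EXP3.P and CORRAL, and all their tunings. The main step is one line: the expected time a base algorithm spends in any one state is at most the expectation of its largest inverse sampling probability. This replaces the coupling and the restarts of the original analysis. We also show that, if any algorithm is allowed, all the same rates follow in a few lines for a greedy rule that credits each base with a fixed initial reward.
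\end{abstract}

\section{Introduction}

A bandit algorithm usually has small regret only if the environment fits its model. In model selection the learner holds $M$ \emph{base algorithms} and does not know which model is right. A \emph{meta-algorithm} decides which base to follow in each round. A base learns only when it is followed, so a good base that starts badly may never receive the data it needs.

\paragraph*{Adapted and misspecified bases.}
Each base comes with a putative regret bound. A base is \emph{adapted} if its bound holds in the actual environment, and \emph{misspecified} otherwise. The aim is a guarantee that depends only on the bound of an adapted base.

After early work by Maillard and Munos \cite{MM11}, Agarwal et al.\ \cite{ALNS17} introduced the CORRAL meta-algorithm, which requires the bases to be stable under importance weighting. Pacchiano et al.\ \cite{PPA20} removed this requirement for i.i.d.\ contexts by \emph{smoothing}, in which each base replays its past policies. Their main theorem (Theorem 4.11 in the revised arXiv version) is our subject. Its proof first establishes a smoothness property through a second, independent sample of contexts. It then splits the regret according to the gaps between selections and couples the meta-algorithm with a slower one. The coupling needs a deterministic lower bound on the sampling probabilities, so for CORRAL the bases are restarted and the bound is summed over epochs. A further concentration argument, applied to every base, handles misspecification.

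The later proofs we know of change the algorithm. Regret balancing \cite{APP20} has a very short analysis, but it needs the optimal base's regret bound and loses a factor $M$, where \cite{PPA20} loses $M^{1-\alpha}$. Its refinements \cite{PDGB20,CDD21,PDG24} add misspecification tests or estimates of the regret bounds. The simplest earlier route to the full rates that we know is the UCB combiner of Cutkosky, Das and Purohit \cite{CDP20}. It uses shifted confidence bounds, an elimination test and a system of target regrets.

\paragraph*{Contributions.} We give two independent arguments.
\begin{itemize}
\item \textbf{A short proof for Smooth Stochastic CORRAL.} Section~\ref{sec:analysis} proves all six bounds of the theorem from three short lemmas. There is no second sample, coupling or restart, and martingale concentration is applied only to the adapted base. The other ingredients are the standard adversarial guarantees that \cite{PPA20} also quotes. We reprove those in Appendix~\ref{app}.
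\item \textbf{The same rates from a greedy rule.} Read as an existence statement, the theorem has a still shorter proof (Section~\ref{sec:greedy}). The rule used there needs no smoothing, adversarial algorithm, test or putative bounds.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

The setting is that of \cite{PPA20}. At each step the learner picks a policy $\pi$, and a context $\cA\sim\mathcal{D}_S$ is drawn independently of the past. The learner plays $a\sim\pi(\cA)$ and receives $f(\cA,a)+\xi$, where $|f|\le1$ and $\xi$ is conditionally centered and $1$-subGaussian. Write $f(\cA,\pi)=\E_{a\sim\pi(\cA)}f(\cA,a)$ and $\mu(\pi)=\E_{\cA} f(\cA,\pi)$. Let $\pi^*$ maximize $\mu$, and put $\mu^*=\mu(\pi^*)$. The regret $R(T)$ is the expected sum, over all steps played, of $\mu^*$ minus the reward.

A base $\cB_j$ is updated only on its own plays. Its $s$-th policy $\pi_{j,s}$ is fixed once its first $s-1$ plays are over. We denote an adapted base by $\cB_\star$. If $\cA$ is the context of its $s$-th play, put
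\[
d_s=f(\cA,\pi^*)-f(\cA,\pi_{\star,s}),\qquad \Delta_s=\mu^*-\mu(\pi_{\star,s})\in[0,2].
\]

\begin{definition}[Boundedness \cite{PPA20}]
$\cB_\star$ is $(U,\delta,T)$-bounded if, with probability at least $1-\delta$, we have $\sum_{k\le s}d_k\le U(s)$ for every $s\le T$ that it reaches.
\end{definition}

\begin{assumption}\label{ass}
$\cB_\star$ is $(U_\star,1/T,T)$-bounded, and $U_\star(s)\le cs^\alpha$ for some $\alpha\in[1/2,1)$ and $c\ge1$.
\end{assumption}

Here $c$ is the $c(\delta)$ of \cite{PPA20} at $\delta=1/T$. The condition $c\ge1$ is weaker than the condition $U_\star(s)>8\sqrt{s\log(s^2/\delta)}$ under which smoothing is analyzed there. For every base we take $b_j(s)=U_j(s)/s$ to be nonnegative and nonincreasing, as it is for the power laws of \cite{PPA20}. The bounds $U_j$ with $j\ne\star$ need not be valid.

We assume $T\ge\max\{M,3\}$, since otherwise the regret is trivially $O(\sqrt{MT})$. The notation $\Ot$ hides absolute constants and powers of $\ln T$. Set
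\[
w=\sqrt{8\ln(4MT^2)},\qquad H=w+4 .
\]

\paragraph*{Concentration.}
Say that $X$ has \emph{proxy} $\sigma^2$ if $\E[e^{\lambda X}\mid\text{past}]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\ge0$. Proxies add over successive random draws. If $X_1,X_2,\dots$ have proxy $\sigma^2$, the inequalities of Azuma and Ville give, for $a,\lambda>0$,
\begin{equation}\label{eq:conc}
\Prob\Big(\sum_{k\le s}X_k>a\Big)\le e^{-a^2/(2\sigma^2s)},\qquad
\Prob\Big(\exists s:\ \sum_{k\le s}X_k>a+\tfrac12\sigma^2\lambda s\Big)\le e^{-\lambda a}.
\end{equation}
Variables attached to plays that never occur are set to zero. By Hoeffding's lemma, the deviation of a $[-1,1]$-valued variable from its conditional mean has proxy $1$. So if $r$ is the reward of the $s$-th play of $\cB_\star$, then
\begin{equation}\label{eq:three}
\mu^*-r-d_s=\big[\mu^*-f(\cA,\pi^*)\big]+\big[f(\cA,\pi_{\star,s})-r\big]\quad\text{has proxy }3,
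\end{equation}
one unit each for the context, the action and the noise. We also use the standard bound $\E\max|\xi|\le\sqrt{2\ln(2n)}$ for a maximum over $n$ steps.

\section{The Smooth Stochastic CORRAL Algorithm}\label{sec:alg}

There are $T$ rounds of two steps each. In round $t$ the meta-algorithm draws $j_t\sim p_t$. Suppose that this is the $s$-th draw of $j=j_t$ and that $\cB_j$ has not been dropped. Then $\cB_j$ is \emph{run} as follows.
\begin{enumerate}
\item \textbf{Play.} Play $\pi_{j,s}$, receive the reward $x_t$, and update $\cB_j$.
\item \textbf{Replay.} Play $\pi_{j,k}$ with $k$ uniform in $\{1,\dots,s\}$, and receive the reward $y_t$. The base is not updated.
\item \textbf{Report.} Send the meta-algorithm $g_t$, the value $z_t=2y_t-b_j(s)$ clipped to $[-H,H]$.
\item \textbf{Test.} Drop $\cB_j$ if $\sum_{\tau\le t:\,j_\tau=j}(y_\tau-x_\tau)>U_j(s)+w\sqrt s$.
\end{enumerate}
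This is the algorithm of \cite{PPA20} together with the Base Test from its appendix, with the same threshold. Two details are left open there, and we fix them as follows.

First, if a dropped index is drawn, the learner plays any two policies, receives $x_t$ and $y_t$, and reports $g_t=-H$. Second, the adversarial guarantees need bounded feedback, which is why we clip. For the same reason we replace $U_j(s)$ by $\min\{U_j(s),2s\}$. This preserves our assumptions, because a play costs at most $2$. Clipping is then negligible: $|z_t|\le4+2|\xi|$, where $\xi$ is the noise in $y_t$, so in any round in which a base is run
\begin{equation}\label{eq:clip}
\E\big[\,|g_t-z_t|\ \big|\ \cF_{t-1},j_t\big]\le\int_w^\infty2e^{-u^2/8}\,du\le\frac1T .
\end{equation}
Here $\cF_{t-1}$ is the history before $j_t$ is drawn, including the next policy of each base.

\paragraph*{Regret Decomposition.}
Let $v_t=\E[g_t\mid\cF_{t-1},j_t=\star]$ be the mean report of $\cB_\star$ if it is drawn in round $t$. Then
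\begin{equation}\label{eq:decomp}
R(T)=\underbrace{\E\sum_{t=1}^T(v_t-g_t)}_{\mathrm I}
+\underbrace{\E\sum_{t=1}^T(2\mu^*-v_t)}_{\mathrm{II}}
+\underbrace{\E\sum_{t=1}^T(g_t-x_t-y_t)}_{\mathrm{III}} .
\end{equation}
As in \cite{ALNS17,PPA20}, Term I is the regret of the meta-algorithm and Term II is that of the adapted base. Term III is the amount by which the reports overstate the rewards. Bounding the three terms gives the following.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
Ignoring $M$ and logarithms, the regret with CORRAL is $cT^\alpha$ if $c$ is known and $c^{1/\alpha}T^\alpha$ if it is not. With EXP3.P it is $(cT)^{1/(2-\alpha)}$ and $cT^{1/(2-\alpha)}$, respectively.
\end{theorem}

\subsection*{Meta-Algorithms}
Both meta-algorithms work with the rescaled gain $G_t=(H+g_t)/(2H)\in[0,1]$. Both keep a probability vector $q_t$, with $q_1$ uniform.

\paragraph*{EXP3.P \cite{ACFS02}.} Given an exploration rate $0<p\le1/(2M)$, set
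\[
p_{t,j}=(1-Mp)q_{t,j}+p,\qquad
\widetilde G_{t,j}=\frac{G_t\one\{j_t=j\}+p/2}{p_{t,j}},\qquad
q_{t+1,j}\propto q_{t,j}\,e^{p\widetilde G_{t,j}/2}.
\]
The update printed in \cite{PPA20} does not sum to one and has learning rate $1$. The EXP3.P guarantee invoked there needs a learning rate of order $p$ (see \cite[Chapter 3]{BC12}), so we use this standard form.

\paragraph*{CORRAL \cite{ALNS17}.} Given a learning rate $\eta>0$, start with $\eta_{1,j}=\eta$ and set
\[
p_{t,j}=\Big(1-\frac1T\Big)q_{t,j}+\frac1{MT},\qquad
\widehat\ell_{t,j}=\frac{(1-G_t)\one\{j_t=j\}}{p_{t,j}},\qquad
\frac1{q_{t+1,j}}=\frac1{q_{t,j}}+\eta_{t,j}(\widehat\ell_{t,j}-\lambda_t),
\]
where $\lambda_t\ge0$ makes $q_{t+1}$ a probability vector. Each index $j$ has a threshold, initially $2M$. If $1/p_{t+1,j}$ exceeds it, the threshold becomes $2/p_{t+1,j}$ and $\eta_{t+1,j}=e^{1/\ln T}\eta_{t,j}$. Otherwise both are unchanged.

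\section{Regret Analysis}\label{sec:analysis}

Define the state of the adapted base, and one deterministic number, by
\[
s_t=1+\#\{\tau<t:\ j_\tau=\star\},\qquad \rho=\E\max_{t\le T}\frac1{p_{t,\star}} .
\]

\subsection*{Bounding Term I}
This term is covered by the known adversarial guarantees, which hold for any reports in $[-H,H]$. Appendix~\ref{app} recalls their proofs.

\begin{proposition}[\cite{ACFS02}; Lemma 13 of \cite{ALNS17}]\label{prop:meta}
For EXP3.P and for CORRAL, respectively,
\[
\frac{\mathrm I}{2H}\le\frac{2\ln M}{p}+3MTp,
\qquad
\frac{\mathrm I}{2H}\le\frac{2M\ln T}{\eta}+12T\eta+2-\frac{\rho}{30\eta\ln T}.
\]
\end{proposition}

\subsection*{Bounding Term II}
The first lemma is the main simplification. It rests on the fact that a base is drawn at most once in each state.

\begin{lemma}\label{lem:time}
$\E\sum_{t\le T}s_t^{\alpha-1}\le3\rho^{1-\alpha}T^\alpha$.
\end{lemma}
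\begin{proof}
Both $s_t$ and $p_t$ are $\cF_{t-1}$-measurable. Hence for each $s$,
\begin{equation}\label{eq:key}
\E\sum_t\one\{s_t=s\}=\E\sum_t\frac{\one\{s_t=s,\ j_t=\star\}}{p_{t,\star}}\le\rho,
\end{equation}
because the second sum has at most one nonzero term. Splitting the states at $m=T/\rho$ gives
\[
\E\sum_ts_t^{\alpha-1}\le\rho\sum_{1\le s\le m}s^{\alpha-1}+Tm^{\alpha-1}
\le\frac{\rho m^\alpha}{\alpha}+Tm^{\alpha-1}\le3\rho^{1-\alpha}T^\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:good}
Let $C=3c+2H$. With probability at least $1-2/\sqrt T$, we have $2\mu^*-v_t\le Cs_t^{\alpha-1}$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $x_{(k)},y_{(k)}$ be the rewards in the $k$-th run of $\cB_\star$. No policy has mean above $\mu^*$, so $y_{(k)}-\mu^*$ has proxy $2$. By \eqref{eq:three}, $y_{(k)}-x_{(k)}-d_k$ has proxy $5$. Also $\Delta_k-d_k$ has proxy $4$, since $d_k\in[-2,2]$ has conditional mean $\Delta_k$. Apply Azuma's inequality to both sequences and use Assumption~\ref{ass}. Outside an event of probability $2Te^{-w^2/10}+1/T\le2/\sqrt T$, for every number $s$ of completed runs,
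\[
\sum_{k\le s}(y_{(k)}-x_{(k)})\le U_\star(s)+w\sqrt s,\qquad
\sum_{k\le s}\Delta_k\le cs^\alpha+w\sqrt s .
\]
The first inequality says that $\cB_\star$ is never dropped. In any round $t$ before which it has not been dropped, the replay rule and \eqref{eq:clip} give, with $s=s_t$,
\[
2\mu^*-v_t\le\frac2s\sum_{k\le s}\Delta_k+b_\star(s)+\frac1T .
\]
Use the second inequality for the $s-1$ completed runs, and $\Delta_s\le2$. The right side is then at most $(3cs^\alpha+2w\sqrt s+5)/s\le Cs^{\alpha-1}$.
\end{proof}

Since $2\mu^*-v_t\le2H$ always, the two lemmas give
\begin{equation}\label{eq:II}
\mathrm{II}\le3C\rho^{1-\alpha}T^\alpha+4H\sqrt T .
\end{equation}

\subsection*{Bounding Term III}
The bias $b_j$ was designed in \cite{PPA20} to offset the threshold of the test. If we work with observed rewards, it does so on every sample path, whether or not the base is adapted.

\begin{lemma}\label{lem:III}
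$\mathrm{III}\le2H\sqrt{MT}$.
\end{lemma}
\begin{proof}
Suppose $\cB_j$ is run in $n_j\ge1$ rounds. It was not dropped after $n_j-1$ runs, and $\sum_{s<n_j}b_j(s)\ge U_j(n_j-1)$ because $b_j$ is nonincreasing (we put $U_j(0)=0$). Summing over these $n_j$ rounds,
\[
\sum(z_t-x_t-y_t)=\sum(y_t-x_t)-\sum_{s\le n_j}b_j(s)\le w\sqrt{n_j}+\max_{t\le T}|y_t-x_t| .
\]
The maximum has mean at most $2+2\sqrt{2\ln(4T)}\le H$, and $\sum_j\sqrt{n_j}\le\sqrt{MT}$. Replacing $z_t$ by $g_t$ costs at most $1$ in total, by \eqref{eq:clip}. A round in which a dropped index is drawn contributes conditional mean at most $2-H<0$. Hence $\mathrm{III}\le w\sqrt{MT}+MH+1\le2H\sqrt{MT}$.
\end{proof}

\subsection*{Total Regret}

\begin{theorem}[Main theorem of \cite{PPA20}]\label{thm:main}
Under Assumption~\ref{ass}, Smooth Stochastic CORRAL has regret $R(T)=\Ot(\sqrt{MT}+Q)$, where $Q$ is given by the following table.
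\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
 & EXP3.P & CORRAL\\ \hline
Any $p$, any $\eta$ & $MTp+T^\alpha p^{\alpha-1}c$ & $\frac M\eta+T\eta+Tc^{\frac1\alpha}\eta^{\frac{1-\alpha}\alpha}$\\ \hline
Tuned with $\alpha$ and $c$ & $M^{\frac{1-\alpha}{2-\alpha}}T^{\frac1{2-\alpha}}c^{\frac1{2-\alpha}}$ & $M^\alpha T^{1-\alpha}+M^{1-\alpha}T^\alpha c$\\ \hline
Tuned with $\alpha$ only & $M^{\frac{1-\alpha}{2-\alpha}}T^{\frac1{2-\alpha}}c$ & $M^\alpha T^{1-\alpha}+M^{1-\alpha}T^\alpha c^{\frac1\alpha}$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
By \eqref{eq:decomp}, \eqref{eq:II} and Lemma~\ref{lem:III},
\[
R(T)\le\mathrm I+3C\rho^{1-\alpha}T^\alpha+6H\sqrt{MT},\qquad C=\Ot(c).
\]
We insert Proposition~\ref{prop:meta}.

For EXP3.P we have $\rho\le1/p$, which gives the first row with an extra term $\Ot(1/p)$. If $Tp\ge1$, then $1/p\le T^\alpha p^{\alpha-1}c$ and this term is absorbed. If $Tp<1$, then $R(T)\le4T\le4T^\alpha p^{\alpha-1}c$.

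For CORRAL the terms involving $\rho$ are $A\rho^{1-\alpha}-B\rho$, with $A=3CT^\alpha$ and $B=H/(15\eta\ln T)$. This is negative unless $\rho\le(A/B)^{1/\alpha}$. It is therefore at most
$A^{1/\alpha}B^{-(1-\alpha)/\alpha}=\Ot\big(Tc^{1/\alpha}\eta^{(1-\alpha)/\alpha}\big)$, which gives the first row.

For the second and third rows, take $\widehat c=c$ and $\widehat c=1$, respectively, and substitute
\[
p=\Big(\frac{\widehat c}{MT^{1-\alpha}}\Big)^{\frac1{2-\alpha}},\qquad \eta=\frac1{\widehat c}\Big(\frac MT\Big)^\alpha .
\]
If this $p$ exceeds $1/(2M)$, then $Q\ge MTp>T/2$, and the claim holds for any exploration rate because $R(T)\le4T$.
\end{proof}

\section{The Same Rates from a Greedy Meta-Algorithm}\label{sec:greedy}

Many uses of Theorem~\ref{thm:main} need only some algorithm with these rates. For that purpose Sections~\ref{sec:alg} and~\ref{sec:analysis} and the appendix can be skipped. Let $n_j$ be the number of plays of $\cB_j$ so far, and let $S_j$ be their total reward. At each of $T$ steps, play and update a base with the largest index
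\begin{equation}\label{eq:index}
\frac{S_j+2/\eta}{n_j}\qquad(+\infty\text{ if }n_j=0).
\end{equation}

This is a form of optimistic initialization \cite{SB18}. Its closest relative is the optimistic value $\max_j(S_j+U(n_j))/n_j$ of \cite{APP20}, which is used there to estimate regrets that are then balanced. We take from \cite{APP20} the device of looking at the last play of each base. Comparing a concave regret bound with a line is also a step in \cite{CDP20}. The point of \eqref{eq:index} is that the rule needs only the intercept of that line. The slope, which depends on $c$ and $\alpha$, appears only in the analysis.

\begin{theorem}\label{thm:greedy}
Under Assumption~\ref{ass}, for every $\eta>0$ the rule \eqref{eq:index} satisfies
\[
R(T)\le\frac{2M}\eta+\frac32T\eta\ln T+Tc^{\frac1\alpha}\eta^{\frac{1-\alpha}\alpha}+MH+6 .
\]
\end{theorem}
\begin{proof}
Put $\epsilon_0=c^{1/\alpha}\eta^{(1-\alpha)/\alpha}$ and $\epsilon=\epsilon_0+\frac32\eta\ln T$. Note that $cn^\alpha=(1/\eta)^{1-\alpha}(\epsilon_0n)^\alpha\le1/\eta+\epsilon_0n$. Apply Ville's inequality in \eqref{eq:conc} to \eqref{eq:three}, with $a=1/\eta$ and $\lambda=\eta\ln T$, and add the bound of Assumption~\ref{ass}. With probability at least $1-2/T$, the inequality
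\begin{equation}\label{eq:line}
n_j\mu^*-S_j\le2/\eta+\epsilon n_j
\end{equation}
then holds for $j=\star$ at all times. But \eqref{eq:line} says exactly that the index of $j$ is at least $\mu^*-\epsilon$. So it holds for every base at each moment when that base is selected. Apply it just before the last play of each base and sum over the bases. Writing $r_t$ for the reward at step $t$, we get
\[
\sum_{t=1}^T(\mu^*-r_t)\le\frac{2M}\eta+\epsilon T+M\max_{t\le T}|\mu^*-r_t| .
\]
The maximum has mean at most $H$. On the exceptional event the left side is at most $2T+|\sum_t\xi_t|$. Since $\E(\sum_t\xi_t)^2\le T$, Cauchy--Schwarz shows that this event contributes at most $4+\sqrt2$.
\end{proof}

As $M\le\sqrt{MT}$, this is the first CORRAL entry of Theorem~\ref{thm:main}. For the first EXP3.P entry, take $\eta=1/(Tp)$ and put $\zeta=c(Tp)^{\alpha-1}$, so that the target is $MTp+T\zeta$. If $\zeta\ge1$ there is nothing to prove. Otherwise $Tp\ge1$, and the three main terms are $\Ot(MTp+1/p+T\zeta^{1/\alpha})=\Ot(MTp+T\zeta)$. The other rows follow by the same substitutions as before.

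\section{Conclusion}

Beyond the adversarial guarantees, the analysis of Smooth Stochastic CORRAL needs three facts. The adapted base spends at most $\rho$ rounds in each state on average. Its mean report in state $s$ falls short of optimal by $\Ot(cs^{\alpha-1})$. Finally, the bias and the test keep every base from overstating its rewards by much. The rates themselves need less: a fixed initial credit and greedy selection suffice.

\appendix
\section{Ancillary Technical Results}\label{app}

We prove Proposition~\ref{prop:meta} for completeness. The arguments are those of \cite{ACFS02,BC12} and \cite{ALNS17}. Put $V=\E\sum_t\E[G_t\mid\cF_{t-1},j_t=\star]$, so that $\mathrm I/(2H)=V-\E\sum_tG_t$.

\subsection*{EXP3.P Meta-Algorithm}
We have $p\widetilde G_{t,j}/2\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Telescoping the logarithm of the total weight $\sum_j\exp(\frac p2\sum_{\tau\le t}\widetilde G_{\tau,j})$ therefore gives
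\[
\sum_t\widetilde G_{t,\star}\le\frac{2\ln M}p+\sum_{t,j}q_{t,j}\Big(\widetilde G_{t,j}+\frac p2\widetilde G_{t,j}^2\Big).
\]
Multiply by $1-Mp$ and use $(1-Mp)q_{t,j}\le p_{t,j}$. On the right, $\sum_jp_{t,j}\widetilde G_{t,j}=G_t+Mp/2$ and $\E[p_{t,j}\widetilde G_{t,j}^2]\le2\,\E\widetilde G_{t,j}\le3$. On the left, $\E\sum_t\widetilde G_{t,\star}\ge V$. Hence
\[
(1-Mp)V\le\frac{2\ln M}p+\E\sum_tG_t+2MTp,
\]
and $V\le T$ finishes the proof. \qed

\subsection*{CORRAL Meta-Algorithm}
A threshold at least doubles whenever it changes, and $1/p_{t,j}\le MT$. So it changes at most $\log_2T$ times, and $\eta_{t,j}\le e^{1/\ln2}\eta\le5\eta$. Let $e_\star$ be the unit vector at $\star$, and put
\[
u=\Big(1-\frac1T\Big)e_\star+\frac{\one}{MT},\qquad h(y)=y-1-\ln y\ge0,\qquad D_t(q)=\sum_j\frac{h(u_j/q_j)}{\eta_{t,j}} .
\]
The update rule and $\ln y\ge1-1/y$ give
\[
D_t(q_t)-D_t(q_{t+1})\ge\sum_j\frac{q_{t+1,j}-u_j}{\eta_{t,j}}\Big(\frac1{q_{t+1,j}}-\frac1{q_{t,j}}\Big)=\langle q_{t+1}-u,\widehat\ell_t\rangle .
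\]
Since $\lambda_t\ge0$, we have $q_{t,j}-q_{t+1,j}\le\eta_{t,j}q_{t,j}^2\widehat\ell_{t,j}$. Together with $q_{t,j}\le\frac32p_{t,j}$, this gives $\langle q_t-q_{t+1},\widehat\ell_t\rangle\le12\eta$. Sum over $t$ and use $D_1(q_1)\le M\ln T/\eta$:
\[
\sum_t\langle q_t-u,\widehat\ell_t\rangle\le\frac{M\ln T}\eta+12T\eta-N,\qquad
N=\sum_{t=2}^T\sum_j\Big(\frac1{\eta_{t-1,j}}-\frac1{\eta_{t,j}}\Big)h\Big(\frac{u_j}{q_{t,j}}\Big).
\]
All terms of $N$ are nonnegative. Let $Z=\max_{t\le T}1/p_{t,\star}$. We claim that $N\ge(Z-6M)/(30\eta\ln T)$. This is clear if $Z\le2M$. Otherwise, let $t\le T$ be the last round with $\eta_{t,\star}>\eta_{t-1,\star}$. Then $Z\le2/p_{t,\star}\le2/q_{t,\star}$, where the second inequality holds because $p_{t,\star}<1/M$. As $u_\star\ge2/3$ and $h(y)\ge y/2-1$, we get $h(u_\star/q_{t,\star})\ge Z/6-1$. The coefficient of this term in $N$ is $(e^{1/\ln T}-1)/\eta_{t,\star}\ge1/(5\eta\ln T)$, which proves the claim.

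Finally, $\mathrm I/(2H)=\E\sum_t\langle p_t-e_\star,\widehat\ell_t\rangle$. Each coordinate of $p_t-e_\star$ exceeds that of $q_t-u$ by at most $2/(MT)$, and $\widehat\ell_{t,j}\ge0$ has mean at most $1$. So replacing $p_t-e_\star$ by $q_t-u$ costs at most $2$. Since $\E Z=\rho$, the bound follows. \qed

\end{document}
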